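# A History-Dependent Lagrangian Bound for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Talluri compared several upper bounds on the optimal value $V^*$ of the network revenue management problem, and asked for a computable bound tighter than his strong affine relaxation $sAR$. We study a Lagrangian bound, $HLR$, whose multipliers depend on the history of arrivals. Arrivals are independent over time, each product uses one unit of at most $L$ resources, each resource has at least $k$ units, and fares on a common resource differ by a factor of at most $\rho$.

We show that $HLR$ is at least as tight as $sAR$, the Lagrangian bounds $LR$ and $sLR$, and the perfect-hindsight bound $PHLP$. Its relative gap is $O\big(\sqrt{L\ln(2L\min\{\rho,k\})}/k\big)$ on networks of any size, whereas the other four can all have a gap of order $1/\sqrt k$ when $L=\rho=2$. For fixed $L$ and $\rho$ we give a randomized polynomial-time approximation scheme for $HLR$. For $k\ge L\ge3$ and $\rho\ge 3/2$, achieving a gap of $c\sqrt L/k$ is NP-hard, where $c>0$ is an absolute constant. So for fixed $L\ge3$ and $\rho\ge3/2$, the best gap attainable in randomized polynomial time, with degree allowed to depend on $k$, is $\Theta(1/k)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

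**Key words.** revenue management, Lagrangian relaxation, bounds, approximation schemes.

## 1 Introduction

A firm with a fixed stock of perishable resources must answer booking requests as they arrive. In a network, one request may need several resources, such as the legs of an itinerary. The optimal expected revenue $V^*$ is the value of a dynamic program whose state space is exponential in the number of resources. Upper bounds on $V^*$ are therefore used both to construct controls and to judge them.

The standard bounds are the deterministic linear program $DLP$, the perfect-hindsight bound $PHLP$ [21], Adelman's affine relaxation $AR$ [1] and Topaloglu's Lagrangian relaxation $LR$ [22]. Talluri [20] introduced strengthened versions and showed that $sPHLP\le sLR\le LR$ and $sAR\le LR$. Kunnumkal and Talluri [11] later proved that $sAR=LR$; see also Vossen and Zhang [24]. Tighter bounds have since been obtained from information relaxations (Brown and Smith [5]) and from non-separable approximations (Laumer and Barz [12]).

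We measure a bound $B\ge V^*$ by its *gap* $1-V^*/B$. Let $L$, $k$ and $\rho$ be as in the abstract. It is known that $V^*\ge DLP/(1+L)$ [14, 15]. For large capacities, randomized rounding of $DLP$ gives a gap of $O(\sqrt{\ln(2Lk)/k})$; see [4] for recent guarantees of this kind. For a fixed network with stationary demand, $PHLP-V^*$ stays bounded as the problem is scaled [7, 23], with a constant that depends on the network and the arrival rates. For arbitrary networks and time-varying demand, we know of no earlier polynomial-time bound with a proved gap of $o(1/\sqrt k)$, even for fixed $L\ge2$ and $\rho>1$.

In this paper we let the Lagrange multipliers depend on all arrivals so far, and call the resulting bound $HLR$. For the model of [20] we prove the following.

1. On every instance, $V^*\le HLR\le\min\{sAR,sLR,LR,PHLP\}$ (Proposition 3).
2. On every instance, the gap of $HLR$ is $O\big(\sqrt{L\ln(2L\min\{\rho,k\})}/k\big)$ (Proposition 5). The other four bounds can all have gap at least $1/(11\sqrt k)$ on a single instance with $L=\rho=2$ (Proposition 4).
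3. For fixed $L$, $\rho$ and $\epsilon$, $HLR$ can be computed within a factor $1+\epsilon$ in randomized polynomial time. With unrestricted fares the time is quasi-polynomial (Proposition 8).
4. For fixed $k\ge L\ge3$ and $\rho=3/2$, it is NP-hard to compute any bound with gap at most $c\sqrt L/k$ (Proposition 10).

The guarantee in (2) improves on the $DLP$ guarantee when $k$ is large compared with $L$.

Multipliers that vary with the sample path are Talluri's idea, from the construction of $sPHLP$. That quantity can, however, fall below $V^*$ (Proposition 1), and $HLR$ can be viewed as a valid replacement for it. The dual of $HLR$ is the familiar multistage stochastic linear program [3, 16]. What is new here is its worst-case gap, its computation to a relative error, and the matching hardness result.

The closest algorithmic work is by Cetin, Chen and Goldberg [8], who solve such programs by recursive simulation; see also Zhang and Jaillet [25]. The results of [8] allow correlated demand and have additive error $\epsilon\tau$ over $\tau$ periods, for normalized fares. This gives a relative guarantee when the optimal revenue is of order $\tau$. Our scheme uses the same recursive device but needs no such condition.

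## 2 The optimal dynamic program

### 2.1 Notation

There are $m$ resources, $n$ products and periods $t=1,\dots,\tau$. Product $j$ has fare $f_j>0$ and uses one unit of each resource in a nonempty set of at most $L$ resources. We write $i\in j$ if $j$ uses $i$, and $a_j$ for the incidence vector of $j$. Resource $i$ is used by some product and has integer capacity $r_i\ge k$, where $k$ is a positive integer. Whenever $j$ and $j'$ share a resource, $f_j\le\rho f_{j'}$.

### 2.2 Demand model

The request in period $t$ is $J_t$, with $\Pr(J_t=j)=p_{j,t}$. A dummy product with no resources and zero fare stands for no arrival. The $J_t$ are independent.

A *path* is a realization of $(J_1,\dots,J_\tau)$ of positive probability, and a *history* $h_t$ consists of the first $t$ entries of a path. On a path, let $T_i=\{t: i\in J_t\}$. We write $N$ for the bit length of the instance, with all $p_{j,t}$ listed.

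### 2.3 Controls

A *control* $y$ assigns a number $y_t\in[0,1]$ to each history $h_t$. Its load on resource $i$ and its expected revenue are

$$A_i(y)=\frac1{r_i}\sum_{t\in T_i}y_t,\qquad R(y)=E\sum_t f_{J_t}y_t .$$

It is *feasible for $i$* if $A_i(y)\le1$ on every path, and *feasible* if it is feasible for all $i$. A *policy* is a feasible control with values in $\{0,1\}$.

### 2.4 Dynamic program

For an integer vector $0\le x\le r$, let $\mathcal U_x$ be the set of 0-1 vectors $u$ with $u_ja_j\le x$ for all $j$. With $V_{\tau+1}=0$, the value functions satisfy

$$V_t(x)=\max_{u\in\mathcal U_x}\sum_j p_{j,t}\{f_ju_j+V_{t+1}(x-u_ja_j)\}.$$

Then $V^*=V_1(r)$ is the largest expected revenue of any policy, randomized or not. We assume $V^*>0$. A policy can wait for one particular request, so

$$p_{j,t}f_j\le V^*\quad\text{for all }j,t. \tag{1}$$

## 3 Earlier bounds

### 3.1 The $PHLP$ bound

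On each path, maximize $\sum_t f_{J_t}y_t$ over $y\in[0,1]^\tau$ subject to the capacities. $PHLP$ is the expectation of this maximum.

### 3.2 The $sAR$, $sLR$ and $LR$ bounds

Call $v_t(x)=\sum_i v_{i,t}(x_i)$ a *separable supersolution* if $v_{\tau+1}\ge0$ and

$$v_t(x)\ge\sum_j p_{j,t}\{f_ju_j+v_{t+1}(x-u_ja_j)\}\quad\text{for all }t,\ x,\ u\in\mathcal U_x. \tag{2}$$

Each of the three bounds minimizes $v_1(r)$ over a family of separable supersolutions. For $sAR$ this is the definition.

For $sLR$, one chooses multipliers $w$ and $\lambda$, indexed by $(i,j,t,x_i)$, such that $\sum_{i\in j}w\ge0$ and $\sum_{i\in j}(w+\lambda)\ge p_{j,t}f_j$ in every state. With $v_{\tau+1}=0$ and $e_i$ the $i$th unit vector, one then solves

$$v_t(x)=\max_{u_{i,j}\in\{0,1\},\ u_{i,j}\le x_i}\ \sum_j\Big\{\sum_{i\in j}(w_{i,j,t,x_i}+\lambda_{i,j,t,x_i}u_{i,j})+p_{j,t}\,v_{t+1}\Big(x-\sum_{i\in j}u_{i,j}e_i\Big)\Big\}.$$

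This function is separable by induction, and the choice $u_{i,j}=u_j$ gives (2). $LR$ is the case of multipliers that do not depend on $x_i$.

### 3.3 $sPHLP$

In $sPHLP$ [20, Section 6.6] the multipliers may also depend on the sample path. In particular, each path may divide each fare among its resources in its own way, with no restriction on signs. Each resource must make the same decision on all paths that agree in the period, the product and its own remaining capacity. Contrary to Proposition 5 of [20], this requirement can exclude the optimal policy.

**Proposition 1** *There is an instance with $V^*=3/2$ on which the limit of $sPHLP$, as the number of sample paths grows, is at most $1$.*

<u>Proof</u>
Take two resources of capacity 1. In period 1, with probability $1/2$, there is a request for resource 2 at fare 2. In period 2 there is always a request for both resources at fare 1. Then $V^*=3/2$.

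Divide the second fare as $(-1,2)$ if the first request came, and as $(1,0)$ otherwise. Resource 1 is in the same state in both cases, so it makes the same decision and earns 0 on average. Resource 2 earns at most 2 in the first case and 0 in the second. *Q.E.D*

## 4 $HLR$

### 4.1 History-dependent multipliers

We allow both the multipliers and the decisions of each resource to depend on the history. For each $h_t$, choose numbers $\lambda_{i,t}(h_t)$, $i\in J_t$, with sum $f_{J_t}$. Define

$$\vartheta_i(\lambda)=\max_{y\text{ feasible for }i}E\sum_{t\in T_i}\lambda_{i,t}y_t,\qquad HLR=\min_\lambda\sum_i\vartheta_i(\lambda).$$

**Proposition 2** *$HLR=\max\{R(y): y\text{ is a feasible control}\}$.*

<u>Proof</u>
Write the right-hand side as a finite linear program with free variables $y_t(h_t)$, a control $y^i$ feasible for $i$ for each resource, and constraints $y_t^i(h_t)=y_t(h_t)$ for $i\in J_t$. Relax these constraints with multipliers $\Pr(h_t)\lambda_{i,t}(h_t)$. The maximum of the Lagrangian is finite exactly when $\sum_{i\in J_t}\lambda_{i,t}=f_{J_t}$ for every history, and it then equals $\sum_i\vartheta_i(\lambda)$. Now apply linear programming duality. *Q.E.D*

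### 4.2 $HLR$ vs. the earlier bounds

The inequality $HLR\le sAR$ can be deduced from [11]. We give a direct proof that also covers $sLR$, using the common-threshold coupling familiar from the Lovász extension.

**Proposition 3** *$V^*\le HLR\le\min\{sAR,sLR,LR,PHLP\}$.*

<u>Proof</u>
Every policy is a feasible control, and a feasible control satisfies the hindsight constraints on every path. By Proposition 2, $V^*\le HLR\le PHLP$.

Let $v$ be a separable supersolution and let $U$ be uniform on $[0,1)$. For a real vector $0\le x\le r$, define $X_i=\lceil x_i-U\rceil$ and $\hat v_t(x)=E\,v_t(X)$.

Take numbers $z_j\in[0,1]$ with $z_ja_j\le x$, and put $u_j=1$ if $U<z_j$ and $u_j=0$ otherwise. Then $u\in\mathcal U_X$, since $U<z_j\le x_i$ implies $X_i\ge1$. For $i\in j$,

$$X_i-u_j=\lceil x_i-z_j-U_j\rceil,\qquad\text{where }U_j=(U-z_j)\bmod 1 .$$

The variable $U_j$ is again uniform. As $v_{t+1}$ is separable, its expectation depends only on the laws of the individual coordinates. Hence $E\,v_{t+1}(X-u_ja_j)=\hat v_{t+1}(x-z_ja_j)$. Taking expectations in (2) gives

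$$\hat v_t(x)\ge\sum_jp_{j,t}\{f_jz_j+\hat v_{t+1}(x-z_ja_j)\}.$$

Given a feasible control $y$, apply this with $x$ the capacity left after $h_{t-1}$ and $z_j=y_t(h_{t-1},j)$, taking $z_j=0$ when $p_{j,t}=0$. Taking expectations and summing over $t$ yields $v_1(r)=\hat v_1(r)\ge R(y)$. *Q.E.D*

**Proposition 4** *For every even $k$ there is an instance with $L=\rho=2$ on which $HLR=V^*$, while each of $sAR$, $sLR$, $LR$ and $PHLP$ has gap at least $1/(11\sqrt k)$.*

<u>Proof</u>
Take three resources of capacity $k$ and four phases of $k$ periods. In each period of a phase the request is as follows.

1. Resource 3 at fare 1, with certainty.
2. Resource 3 at fare 2, with probability $1/2$.
3. Resource 1 or resource 2, with probability $1/2$ each, at fare 1.
4. Resources 1 and 2 together at fare 1, with certainty.

Let $D$ be binomial $(k,1/2)$ and let $\zeta=E|D-k/2|$. The second central moment of $D$ is $k/4$ and the fourth is at most $3(k/4)^2$. Hölder's inequality therefore gives $\zeta\ge\sqrt{k/12}$.

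A control that keeps $z$ units of resource 3 for phase 2 earns at most

$$k-z+2E\min(z,D)=3k/2-E|D-z|\le 3k/2-\zeta$$

from that resource, since $k/2$ is a median of $D$. A policy with $z=k/2$ attains this. In hindsight, resource 3 earns $3k/2$ in expectation.

Let $D_1$ and $D_2=k-D_1$ be the demands in phase 3. Even in hindsight, resources 1 and 2 earn at most $k+\min(D_1,D_2)$, and accepting whenever possible attains this. Its mean is $3k/2-\zeta$. Hence $V^*=HLR=3k-2\zeta$ and $PHLP=3k-\zeta$.

Now let $v$ be a separable supersolution, evaluated at the start of phase 4 with the third coordinate fixed. Since $v$ dominates the value function,

$$v(x_1,x_2)+v(x_2,x_1)=v(x_1,x_1)+v(x_2,x_2)\ge x_1+x_2 .$$

The pair $(k-D_1,k-D_2)$ is exchangeable, has sum $k$, and is independent of phases 1 and 2. Applying (2) along the optimal policy through phase 3 thus gives

$$v_1(r)\ge(3k/2-\zeta)+k+k/2=3k-\zeta.$$

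All four gaps are at least $\zeta/(3k)\ge1/(11\sqrt k)$. *Q.E.D*

## 5 $HLR$ vs. $V^*$

Rounding a control independently in each period disturbs the sales on a resource by about $\sqrt k$ units. We reduce this to about $\sqrt L$ units with the following result.

**Online balancing** (Kulkarni, Reis and Rothvoss [10, Theorem 1 and Lemma 11]). *There are an absolute constant $\kappa\ge1$ and a randomized online algorithm with the following property. For any fixed sequence of vectors $v_1,\dots,v_\tau$ of Euclidean norm at most 1, it chooses $\chi_t\in\{-1,1\}$ on seeing $v_t$, so that $E\chi_t=0$ and*

$$E\exp\Big\langle\theta,\sum_t\chi_tv_t\Big\rangle\le\exp(\kappa^2\|\theta\|^2/2)\quad\text{for all }\theta .$$

The zero means are obtained by multiplying all signs by one independent fair sign. Aden-Ali [2] gives such an algorithm with $\kappa=3$ that runs in linear time. We apply the result one binary digit at a time, following Lovász, Spencer and Vesztergombi [13].

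**Proposition 5** *There is an absolute constant $C$ such that every instance satisfies*

$$V^*\ \ge\ \Big(1-C\,\frac{\sqrt{L\ln(2L\min\{\rho,k\})}}{k}\Big)\,HLR .$$

<u>Proof</u>
Put

$$\hat\rho=\min\{\rho,k\},\quad \Lambda=\ln(2L\hat\rho),\quad \sigma=\kappa\sqrt L,\quad \Delta=\sigma\sqrt{2c_0\Lambda},\quad \eta=\Delta/k .$$

Here $c_0\ge4$ is an absolute constant, large enough that

$$16\Delta^3e^{-c_0\Lambda}\le1/L. \tag{3}$$

Such a constant exists because $L\le e^{\Lambda}$ and $\Lambda\ge\ln2$. Note that $\Delta\ge2\sigma\ge2\sqrt L$.

We turn any feasible control $y$ into a randomized policy that keeps, on every path, an expected fraction $1-4\eta$ of its revenue. We may assume $\eta\le1/4$. Fix a path, so that all expectations below are over the rounding. All three steps are performed online.

*Step 1: rounding to a grid.* Choose $q$ with $k^2\le2^q<2k^2$. Independently for each $t$, round $(1-2\eta)y_t$ to an adjacent multiple $\xi_t$ of $2^{-q}$, preserving the mean. Then $\operatorname{Var}\xi_t\le2^{-q}y_t$. Set $z_t=\xi_t$ if

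$$\sum_{t'\in T_i,\ t'\le t}\xi_{t'}\le(1-\eta)r_i\quad\text{for all }i\in J_t,$$

and $z_t=0$ otherwise. Thus $X_i=\sum_{t\in T_i}z_t\le(1-\eta)r_i$.

Since $\xi_t-E\xi_t\le1\le\eta r_i/2$, the test can fail only if, for some $i\in J_t$, the earlier $\xi_{t'}$ on $i$ exceed their mean in total by more than $\eta r_i/2$. That event is independent of $\xi_t$. By Chebyshev's inequality its probability is at most

$$\frac{4L}{2^q\eta^2k}\le\frac{4L}{\Delta^2k}\le\frac1k\le\eta .$$

Hence $Ez_t\ge(1-3\eta)y_t$.

*Step 2: rounding to 0 or 1.* Condition on $z$, and run $q$ independent copies of the balancing algorithm. In period $t$, start from the value $z_t$ and take $l=q,\dots,1$ in turn. If the current value is an odd multiple of $2^{-l}$, give $a_{J_t}/\sqrt L$ to copy $l$ and add $2^{-l}$ times the returned sign. Otherwise give copy $l$ the zero vector and leave the value unchanged.

The final value $Y_t$ lies in $\{0,1\}$, and $Y_t=0$ if $z_t=0$. The input to copy $l$ is fixed once we condition on copies $q,\dots,l+1$. Conditioning successively gives $EY_t=z_t$. For $Z_i=\sum_{t\in T_i}(Y_t-z_t)$ it also gives

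$$Ee^{\theta Z_i}\le\exp\Big(\tfrac12\kappa^2L\theta^2\sum_{l\ge1}4^{-l}\Big)\le e^{\sigma^2\theta^2/2}.$$

Using $w^+\le e^{\theta w}/\theta$ with $\theta=x/\sigma^2$, we get

$$E(Z_i-x)^+\le\sigma e^{-x^2/2\sigma^2}\quad\text{for }x\ge\sigma. \tag{4}$$

*Step 3: enforcing capacity.* Accept request $t$ if $Y_t=1$ and $\sum_{t'\in T_i,\,t'\le t}Y_{t'}\le r_i$ for all $i\in J_t$. This defines a randomized policy. Resource $i$ blocks $(X_i+Z_i-r_i)^+$ of the requests with $Y_t=1$.

Let $R_i=\sum_{t\in T_i}f_{J_t}z_t$. Let $F_i$ be the largest fare among the $t\in T_i$ with $z_t>0$, or 0 if there are none. Nonzero values of $z$ are at least $2^{-q}$, so $F_i\le2k^2R_i$. Given $z$, we bound the expected revenue blocked by $i$ in two cases.

If $X_i\ge r_i/2$, then also $F_i\le\rho R_i/X_i\le2\rho R_i/k$. The two estimates together give $F_i\le2\hat\rho^3R_i/k$. As $r_i-X_i\ge\Delta$, inequality (4) bounds the loss by

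$$\frac{2\hat\rho^3R_i}{k}\,\sigma e^{-c_0\Lambda}\le\frac{\eta R_i}{L}.$$

If $X_i<r_i/2$, then $r_i-X_i\ge k/2\ge\Delta$. The function $x^3e^{-x^2/2\sigma^2}$ decreases for $x\ge2\sigma$. By (4) and (3), the loss is at most

$$\frac{\sigma R_i}{k}\,2k^3e^{-k^2/8\sigma^2}\le\frac{\sigma R_i}{k}\,16\Delta^3e^{-c_0\Lambda}\le\frac{\eta R_i}{L}.$$

Since $\sum_iR_i\le L\sum_tf_{J_t}z_t$, Step 3 loses at most a fraction $\eta$ of the revenue of $z$. The policy therefore earns at least $(1-4\eta)R(y)$. Take $y$ optimal in Proposition 2. *Q.E.D*

## 6 Solving $HLR$

The linear program of Proposition 2 has a variable for every history. We alternate between setting prices and responding to them, as in the method of Plotkin, Shmoys and Tardos [19], and evaluate prices only where needed by recursive simulation, as in [8, 25].

Each round adds a level of recursion, so the number of rounds must not depend on the size of the instance. The obstacle is that a best response to the prices can overload a resource by an arbitrarily large factor. We replace it by an online rule whose overload is bounded.

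Let $\epsilon\le1/20$. By rounding, we may take $\rho$ and $1/\epsilon$ to be integers. Let $\ell_i$ be the lowest fare on resource $i$, and set

$$W=\Big\lceil\frac L\epsilon\Big(3+2\ln\frac\rho\epsilon\Big)\Big\rceil,\qquad d=\Big\lceil\frac W{\epsilon^2}\ln\Big(1+\frac{2\rho L}\epsilon\Big)\Big\rceil,$$

$$\beta=\frac\epsilon W,\qquad \alpha=\frac{1-\epsilon}{1+2\epsilon},\qquad \delta_i=\frac{\epsilon\ell_i}L,\qquad \bar\mu_i=2\rho\ell_i .$$

Observe that

$$\sum_{i\in j}\delta_i\le\epsilon f_j\quad\text{for every }j. \tag{5}$$

### 6.1 Responding to bid-prices

Suppose that net fares $g_t\le f_{J_t}$ are revealed along a path. Start with surcharges $\pi_i=0$. In period $t$, if

$$g_t>\epsilon f_{J_t}+\sum_{i\in J_t}\pi_i, \tag{6}$$

set $y_t=1$ and add $\epsilon g_t/(Lr_i)$ to $\pi_i$ for each $i\in J_t$. Otherwise set $y_t=0$. Rules of this kind are standard in online primal-dual and local-ratio algorithms [6, 17].

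**Proposition 6** *On every path, $A_i(y)\le W$ for all $i$, and every feasible control $y^*$ satisfies*

$$\sum_tg_ty_t^*\le(1+\epsilon)\sum_tg_ty_t+\epsilon\sum_tf_{J_t}y_t^* .$$

<u>Proof</u>
Let $\gamma=\epsilon/(Lr_i)$. An acceptance on $i$ raises $\pi_i$ by at least $\gamma\max\{\epsilon\ell_i,\pi_i\}$, and can occur only while $\pi_i<\rho\ell_i$. After $\lceil1/\gamma\rceil$ acceptances, $\pi_i\ge\epsilon\ell_i$. At most $1+\ln(\rho/\epsilon)/\ln(1+\gamma)$ more can follow. As $\ln(1+\gamma)\ge\gamma/2$, the total is at most $(3+2\ln(\rho/\epsilon))/\gamma\le Wr_i$.

For the second claim, accepted requests have $g_t>0$, so they contribute at most $\sum_tg_ty_t$ to the left-hand side. By (6) and the feasibility of $y^*$, rejected requests contribute at most $\epsilon\sum_tf_{J_t}y_t^*+\sum_ir_i\pi_i$, where $\pi$ has its final value. The update rule gives $\sum_ir_i\pi_i\le\epsilon\sum_tg_ty_t$. *Q.E.D*

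### 6.2 Updating the prices

Fix a resource and a path, and drop the index $i$. Given loads $A^1,\dots,A^d\in[0,W]$, define prices in $[0,\bar\mu]$ by

$$\mu^1=0,\qquad\mu^{s+1}=\min\{\bar\mu,\ (1-\beta)\mu^s+\beta(\mu^s+\delta)A^s\}. \tag{7}$$

The error term in the next estimate is proportional to the load. Lightly used resources therefore contribute little error, which is what makes a relative guarantee possible.

**Proposition 7** *If $\bar A$ is the average of the $A^s$, then*

$$\frac1d\sum_{s=1}^d\mu^s(1-A^s)\le\delta\bar A-\bar\mu(\alpha\bar A-1)^+ .$$

<u>Proof</u>
Let $o_s\ge0$ be the amount cut off by the minimum in (7), and let $S=\sum_so_s$. Then

$$\beta\mu^s(1-A^s)=\mu^s-\mu^{s+1}-o_s+\beta\delta A^s .$$

Summing over $s$ shows that the left-hand side of the claim is at most $\delta\bar A-S/(\beta d)$.

Put $\nu^s=\mu^s+\delta$. By (7), $\nu^{s+1}+o_s\ge\nu^s(1+\beta(A^s-1))$. If $o_s>0$ then $\nu^{s+1}\ge\bar\mu$, so in all cases $\ln(\nu^{s+1}+o_s)\le\ln\nu^{s+1}+o_s/\bar\mu$. Take logarithms and sum, using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ and $(A^s-1)^2\le WA^s+1$. This gives

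$$\ln(1+\bar\mu/\delta)+S/\bar\mu\ \ge\ \beta d\,[(1-\epsilon)\bar A-(1+\beta)].$$

The logarithm is at most $\epsilon\beta d$ by the choice of $d$, and $\beta\le\epsilon$. Hence $S/(\beta d)\ge\bar\mu(1+2\epsilon)(\alpha\bar A-1)$. Together with $S\ge0$, this proves the claim. *Q.E.D*

### 6.3 The approximation scheme

We define prices $\mu_i^s$, which are functions of the whole path, and controls $y^s$. Start with $\mu^1_i=0$. Round $s=1,\dots,d$ has three parts.

1. Draw $M$ new independent sample paths. Define the bid-price $b^s_{i,t}(h_t)$ as the average of $\mu_i^s$ over the $M$ paths formed by continuing $h_t$ with the last $\tau-t$ requests of each sample.
2. Define $y^s$ by rule (6) with $g_t^s=f_{J_t}-\sum_{i\in J_t}b^s_{i,t}(h_t)$. Given the samples, $y^s_t$ depends only on $h_t$.
3. On each path, define $\mu_i^{s+1}$ by (7) with $A^s=A_i(y^s)$.

Let $\bar y$ be the average of $y^1,\dots,y^d$. The scheme returns the feasible control

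$$z_t=\min\Big\{\alpha\bar y_t,\ \min_{i\in J_t}\Big(r_i-\sum_{t'\in T_i,\ t'<t}\alpha\bar y_{t'}\Big)^+\Big\}. \tag{8}$$

Only the samples are stored. The functions are evaluated recursively when needed.

**Proposition 8** *For each $\epsilon\in(0,1]$, a randomized algorithm returns a number $B$ and a feasible control $z$ such that, with probability at least $1-2^{-N}$,*

$$HLR\le B\le(1+\epsilon)HLR\qquad\text{and}\qquad R(z)\ge(1-\epsilon)HLR .$$

*Computing $B$, or evaluating $z$ at a history, takes time*

$$(N\rho/\epsilon)^{O(L\epsilon^{-3}\ln^2(2L\rho/\epsilon))}.$$

*For unrestricted fares, the same conclusions hold with time $(N/\epsilon)^{O(L\epsilon^{-3}\ln^2(2N/\epsilon))}$.*

<u>Proof</u>
We obtain errors $O(\epsilon)$ for $\epsilon\le1/20$. Dividing $\epsilon$ by a constant then gives the statement.

*Sampling.* Given the earlier rounds, $\mu_i^s$ is a fixed function with values in $[0,\bar\mu_i]$. Arrivals are independent, so $b_{i,t}^s(h_t)$ is an average of $M$ independent variables with mean $E[\mu_i^s\mid h_t]$. By Hoeffding's inequality,

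$$\big|b^s_{i,t}(h_t)-E[\mu_i^s\mid h_t]\big|\le\delta_i \tag{9}$$

fails with probability at most $2\exp(-M\epsilon^2/(2L^2\rho^2))$. There are at most $dm\tau(n+1)^\tau$ triples $(s,i,h_t)$. So an $M$ polynomial in $N$, $\rho$ and $1/\epsilon$ makes (9) hold for all of them with probability at least $1-2^{-N-1}$. Fix samples for which it does.

*Revenue.* For any control $y$, the tower property gives

$$E\sum_ty_t\sum_{i\in J_t}E[\mu_i^s\mid h_t]=\sum_ir_iE[\mu_i^sA_i(y)].$$

By (5) and (9), it follows that

$$\Big|E\sum_tg_t^sy_t-R(y)+\sum_ir_iE[\mu_i^sA_i(y)]\Big|\le\epsilon R(y). \tag{10}$$

Let $y^*$ be optimal in Proposition 2. Apply (10) to $y^*$, and use $A_i(y^*)\le1$ and Proposition 6, to get

$$(1-2\epsilon)HLR\le(1+\epsilon)\Big\{E\sum_tg_t^sy_t^s+\sum_ir_iE\mu_i^s\Big\}.$$

Applying (10) to $y^s$ then gives

$$\frac{1-2\epsilon}{1+\epsilon}HLR\le(1+\epsilon)R(y^s)+\sum_ir_iE[\mu_i^s(1-A_i(y^s))].$$

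Average over $s$ and apply Proposition 7 on every path. By (5), $\sum_ir_i\delta_iEA_i(\bar y)\le\epsilon R(\bar y)$. Hence

$$\frac{1-2\epsilon}{1+\epsilon}HLR\le(1+2\epsilon)R(\bar y)-2\Gamma,\qquad\text{where }\Gamma=\sum_i\rho\ell_ir_i\,E(A_i(\alpha\bar y)-1)^+ .$$

In (8), resource $i$ cuts off at most $r_i(A_i(\alpha\bar y)-1)^+$ units, each worth at most $\rho\ell_i$. Thus $R(z)\ge\alpha R(\bar y)-\Gamma$. Since $(1+2\epsilon)/\alpha\le2$,

$$R(z)\ge\frac{\alpha(1-2\epsilon)}{(1+2\epsilon)(1+\epsilon)}HLR\ge(1-8\epsilon)HLR .$$

*Running time.* To evaluate rounds $1,\dots,s$ on one path, it suffices to evaluate rounds $1,\dots,s-1$ on that path and on $\tau M$ continuations, with polynomial additional work. All numbers are rational, and their common denominator grows by polynomially many bits per round. Evaluating $z$ thus takes $(\tau M+1)^d$ times a polynomial, and $d=O(L\epsilon^{-3}\ln^2(2L\rho/\epsilon))$.

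*The bound.* Write

$$R(z)=\sum_{j,t}p_{j,t}f_j\,E\,z_t(h_{t-1},j), \tag{11}$$

where the sum is over pairs with $p_{j,t}f_j>0$. With polynomially many new samples, estimate all these expectations to within $\epsilon/(n\tau)$, with total failure probability at most $2^{-N-1}$. By (1), the resulting estimate $\hat R$ is within $\epsilon\,HLR$ of $R(z)$. Then $B=\hat R/(1-9\epsilon)$ lies between $HLR$ and $(1+20\epsilon)HLR$.

*Unrestricted fares.* Let $\Phi=\max_{j,t}p_{j,t}f_j$ and $F=n^2\tau^2\Phi/\epsilon$. For each product with $f_j>F$, lower the fare to $F$ and multiply its probabilities by $f_j/F$. Then renormalize each period. The normalizing factor lies in $[1,1+n\Phi/F]$, so the law of each $J_t$ changes by at most $n\Phi/F$ in total variation.

The set of paths, and hence the set of feasible controls, is unchanged. For any control, each term of (11) changes by at most $\tau n\Phi^2/F$, and the sum changes by at most $\epsilon\Phi$. Next raise every positive fare below $\epsilon\Phi/\tau$ to that value, which changes the revenue by at most another $\epsilon\Phi$.

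By (1), the revenue of every control has changed by at most $2\epsilon\,HLR$. The new instance has fare ratio at most $n^2\tau^3/\epsilon^2$. Run the scheme on it, and divide the resulting bound by $1-2\epsilon$. *Q.E.D*

Taking $\epsilon=1/k$ and applying Propositions 3 and 5, we obtain:

**Proposition 9** *Fix $k$, $L$ and $\rho$. A randomized polynomial-time algorithm returns, with probability at least $1-2^{-N}$, an upper bound on $V^*$ with gap $O\big(\sqrt{L\ln(2L\min\{\rho,k\})}/k\big)$. The implied constant is absolute.*

Rounding $z$ as in Section 5, with the algorithm of [2], also gives a policy whose relative loss has this order. It runs in polynomial time if real arithmetic and Gaussian sampling are counted as unit operations, as in [2].

## 7 $HLR$ vs. other polynomial-time bounds

We now show that the dependence on $k$ in Proposition 9 is optimal. The starting point is the following theorem.

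**Gap matching** (Petrank [18]). *There are constants $\gamma>0$ and $d_0$ for which the following problem is NP-hard. We are given three disjoint sets of $q$ elements and a family of triples, each with one element from each set. Every element is in at most $d_0$ triples. Distinguish the case in which there are $q$ disjoint triples from the case in which there are at most $(1-\gamma)q$.*

We amplify violated constraints with a Hadamard matrix. This adapts the method that Charikar, Newman and Nikolov [9] used for the hardness of discrepancy.

**Proposition 10** *There is an absolute constant $c>0$ such that, for all fixed $k\ge L\ge3$, it is NP-hard to compute an upper bound on $V^*$ with gap at most $c\sqrt L/k$. This holds with $\rho=3/2$ and deterministic demand.*

<u>Proof</u>
Let $b$ be the largest power of two with $3b\le L$, so that $b>L/6$. Taking $b$ disjoint copies of a matching instance, we may assume that $b$ divides $q$. Partition each of the three sets into blocks of $b$ elements.

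For each block $K$, index the columns of a $b\times b$ Hadamard matrix by $K$. For each row $h$, create two resources, one for each of the sets $S=\{v\in K:h_v=1\}$ and $S=\{v\in K:h_v=-1\}$. The resource for $S$ has capacity $k+|S|$. There are two kinds of product.

- Each triple is requested once, at fare 3. It uses the $3b$ resources whose sets contain one of its elements.
- Each block has a filler product, requested $k$ times at fare 2. It uses all $2b$ resources of the block.

If there are $q$ disjoint triples, we can accept them together with all fillers. This earns $R_0=3q+6kq/b$.

Suppose instead that there are at most $(1-\gamma)q$ disjoint triples, and consider any policy. Let $1+x_v$ be the number of accepted triples containing $v$. Call $v$ *bad* if $x_v\ne0$, and let $Z$ be the number of bad elements. At least $q-Z$ triples are accepted, and at most $d_0Z$ of them contain a bad element. The rest are disjoint. Hence $Z\ge\gamma q/(d_0+1)$.

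Let $D_K$ be the number of rejected fillers of block $K$, and $Z_K$ the number of its bad elements. The capacity constraint for $S$ reads $\sum_{v\in S}x_v\le D_K$. The two constraints belonging to a row $h$ therefore give

$$\sum_{v\in K}x_v+\Big|\sum_{v\in K}h_vx_v\Big|\le2D_K .$$

By orthogonality, the average of $(\sum_{v\in K}h_vx_v)^2$ over the rows is $\sum_{v\in K}x_v^2\ge Z_K$. So

$$2D_K-\sum_{v\in K}x_v\ge\sqrt{Z_K}\ge Z_K/\sqrt b .$$

The revenue of the policy is

$$\sum_v(1+x_v)+2\sum_K(k-D_K)\le R_0-\frac Z{\sqrt b}\le R_0\Big(1-\frac{\gamma\sqrt b}{3(d_0+1)(b+2k)}\Big).$$

Since $L/6<b\le k$, this is at most $(1-2c\sqrt L/k)R_0$ for a suitable absolute $c\in(0,1/2)$. A bound with gap at most $c\sqrt L/k$ is thus at least $R_0$ in the first case and less than $R_0$ in the second. *Q.E.D*

## 8 Some further comments

The bound $HLR$ lies below $sAR$, $sLR$, $LR$ and $PHLP$ on every instance. For fixed $L\ge2$ and $\rho\ge2$, it reduces their worst-case gap of $\Omega(1/\sqrt k)$ to $O(1/k)$. For fixed $\rho\ge3/2$ and $k\ge L\ge3$, Propositions 9 and 10 determine the best gap attainable in randomized polynomial time up to a factor $O(\sqrt{\ln L})$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

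The scheme is a theoretical one. The degree of the polynomial in Proposition 9 is $O(Lk^3\ln^2(2L\rho k))$, and we make no claim about practical running times. Several questions remain open.

- Can $HLR$ be approximated in time $g(L,\rho,\epsilon)\,N^{O(1)}$ for some function $g$?
- Is there a polynomial-time scheme for unrestricted fares? Proposition 5 holds for all fares, but our scheme is then only quasi-polynomial.
- Can the logarithm in Proposition 5 be removed, and does Proposition 10 have an analogue for $L=2$?
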